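# Exactly Optimal Persuasion Through Simulation: The Query Complexity of Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many calls to a simulator of the receiver are worth as much to a sender as knowing the receiver's belief? In the model of Harris, Immorlica, Lucier, and Slivkins, the answer grows with the number of possible beliefs. We show that it stops growing once the sender commits to queries that depend on the state and on private randomness.

Specifically, consider any Bayesian Persuasion game with $A$ actions, utilities in $\{0,\dots,N\}$, and a unique best action for the receiver in each state. We give a single policy that is *exactly* incentive-compatible and *exactly* optimal for every receiver belief. It makes $\mathrm{poly}(A)\cdot\log N$ simulation queries in expectation, regardless of the number of states. A lower bound shows that $\Theta(\log N)$ is the right answer for every fixed $A\ge3$, and that a polynomial factor in $A$ is unavoidable. If queries are deterministic, ignore the state, or face a hard budget, then no bound independent of the number of beliefs is possible.

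## 1 Introduction

Bayesian Persuasion (BP) [KG11] describes how a sender who observes a state should disclose it to a receiver who then acts. The optimal disclosure depends on the receiver's prior belief. It typically leaves the receiver indifferent, so an arbitrarily small error about that belief can change her action.

Harris, Immorlica, Lucier, and Slivkins [HILS23] give a sender who does not know the belief a *simulation oracle*, which reports how the receiver would respond to a given message under a given messaging policy. Their sender first queries and then commits to a messaging policy. In an extension, she commits first and queries after seeing the state. They show that in a binary game, one such query can serve three receiver types rather than two (their Theorem 6.5).

We ask how far this commitment goes. *Can it fully replace knowledge of the receiver's belief, at a cost that does not depend on how many beliefs are possible?*

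**Motivation.** Consider a platform that publishes its recommendation procedure and runs a model of the customer inside it. The platform never has to write down the customer's optimal messaging policy. It only has to produce one message with the right distribution, in the state that actually occurred. This can be much cheaper than learning the customer's belief.

**Our model.** The sender commits to a randomized algorithm that sees the state, queries the oracle, and outputs a message. The receiver knows the algorithm and her own belief, and observes only the message. We call the algorithm *first-best* if it earns as much as a sender who knows the belief. We count its expected number of queries, which is the sender's cost in the costly-query model of [HILS23] with unit prices.

**Our results.** Our main result is a policy that is first-best for all beliefs simultaneously and makes $A^{O(1)}\log N$ queries in expectation (Theorem 4.1). It runs in expected polynomial time. It needs no second-order prior and no lower bound on the probabilities of states, and the receiver may have dominated actions.

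For every $A\ge 3$, we show that some game requires $\frac{A-1}{10}(\log_A N-6)$ expected queries (Theorem 5.1). With two actions, a simple argument shows that two queries suffice. This determines the query complexity up to a constant factor for each fixed $A$. We do not determine the exponent of $A$.

Finally, each feature of our policy is necessary. With $T$ possible beliefs, a fixed game can require $\Omega(\log T)$ queries if the queries are deterministic (Proposition 3.3), if they ignore the state, or if they are counted in the worst case (Theorem 5.2).

### 1.1 Related Work

**Persuasion with an unknown belief.** Besides [HILS23], the closest work is by Li and Lin [LL25], who learn the belief from best responses in repeated play. They estimate one probability ratio per state by binary search, and then make the resulting policy robust to error. Read as a querying policy, this is $\epsilon$-optimal with on the order of $d\log(1/\epsilon)$ queries for $d$ states. They assume unique best actions, as we do, and also a known lower bound on state probabilities and no weakly dominated actions. Our Lemma 4.2 extends their two-state test to weighted sets of states. Online learning of an unknown prior is also studied in [ZIX21, BBC+24].

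**Black-box implementation.** Dughmi and Xu [DX16] treat a messaging policy as a sampling algorithm. Using $\mathrm{poly}(A,1/\epsilon)$ samples from the prior, they lose $\epsilon$ in both optimality and incentive-compatibility. With a simulation oracle we lose neither. In mechanism design, randomized calls to an allocation rule implement payments without computing them [APTT04, BKS15], and Example 3.1 is in this spirit. The combination of regularization, dual prices, and exact sampling appears in [DHKN17], which obtains exact incentive-compatibility and approximately preserves welfare.

**Optimization and sampling.** We use the Lagrangian view of persuasion [DNPW19], exact regularization of linear programs [MM79], and optimization from membership oracles [GLS88] by repeatedly shrinking and re-rounding a level set, as in [BV04]. Exact sampling from converging approximations is classical [Dev86]. Our contribution on the algorithmic side is to show that a simulator yields a membership oracle for a convex program whose dimension depends only on $A$, and whose stability is uniform over beliefs.

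## 2 Model and Preliminaries

**Bayesian Persuasion.** There is a set $\Omega$ of $d$ states and a set $\mathcal A$ of $A\ge2$ actions. The utilities $u_S,u_R:\Omega\times\mathcal A\to\{0,\dots,N\}$, with $N\ge2$, are known to both players. We extend functions of actions linearly to $\Delta(\mathcal A)$. Throughout, we assume that the receiver has a unique best action $\beta(\omega)$ in each state $\omega$. *Binary BP* is the game with $\Omega=\mathcal A=\{0,1\}$, $u_S(\omega,a)=a$, and $u_R(\omega,a)=\mathbb 1\{a=\omega\}$.

The receiver's *type* is her belief $p\in\Delta(\Omega)$. As in [HILS23], the state is drawn from $p$. We write $p(S)=\sum_{\omega\in S}p_\omega$.

Let $n=A(A-1)$, and index $\mathbb R^n$ by ordered pairs of distinct actions. Let $\phi(\omega,a)\in\mathbb Z^n$ have entry $u_R(\omega,a)-u_R(\omega,c)$ at $(a,c)$ for each $c\neq a$, and zeros elsewhere. A policy $\sigma$ that draws a recommended action from $\sigma_\omega\in\Delta(\mathcal A)$ is *Bayesian incentive-compatible* (BIC) if
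$$\Phi(\sigma):=\sum_\omega p_\omega\,\phi(\omega,\sigma_\omega)\ge0 .$$
By the revelation principle [KG11], a sender who knows $p$ earns
$$V(p)=\max\Big\{\sum_\omega p_\omega u_S(\omega,\sigma_\omega):\Phi(\sigma)\ge0\Big\}.$$

**Simulation Oracle.** The answer to a simulation query $(\sigma,m)$ depends only on the likelihoods of the message $m$, up to scale. We therefore identify a query with a vector $\ell\in\mathbb R_+^\Omega$. The oracle returns an action maximizing the *score* $\sum_\omega\ell_\omega p_\omega u_R(\omega,a)$. Ties follow a priority order that the sender may choose with each query. Our upper bounds hold under any tie-breaking.

> **Protocol: Bayesian Persuasion with a Committed Policy**
>
> 1. Sender publishes an algorithm.
> 2. The algorithm receives $\omega\sim p$ and an independent random seed.
> 3. It adaptively queries the oracle and, with probability one, halts with a message from an arbitrary measurable space.
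> 4. Receiver observes only the message, updates $p$, and best responds.

Figure 1: Our setting, which extends [HILS23, Section 6] to randomized, adaptive queries.

The sequence of oracle answers is the *transcript*. Together with the state and seed, it determines the message. For each fixed $p$, a committed policy induces an ordinary messaging policy, so it earns at most $V(p)$.

**Definition 2.1** (First-Best). *A committed policy is* first-best *for $p$ if some best response of the receiver gives the sender expected utility $V(p)$.*

## 3 Why Does Commitment Help?

We start with a case in which the sender can sample the optimal recommendation while learning very little.

**Example 3.1.** *In Binary BP, recommend action 1 in state 1. In state 0, draw $t$ uniformly from $[0,1]$, query $(\ell_0,\ell_1)=(t,1)$, and recommend the oracle's answer. Action 1 is then recommended in state 0 with probability $\min\{1,p_1/p_0\}$, which is optimal for every $p$.*

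With two actions, the optimal policies for all beliefs lie on one known path, a structure also used in [LL25]. The example therefore generalizes.

**Proposition 3.2.** *If $A=2$, some policy is first-best for all beliefs and never makes more than two queries.*

Randomization is essential here. Seeing the state is not enough.

**Proposition 3.3.** *In Binary BP, take $T$ distinct types with $p_1\in[\frac14,\frac12]$. Suppose that a policy is first-best for all of them, and that its queries and stopping rule do not depend on the seed. Then for some type it makes at least $\frac14\log_2T$ queries in expectation.*

With three or more actions, there need not be such a path. The optimal recommendation can depend on a sum of probabilities that no single query tests.

## 4 A First-Best Querying Policy

**Theorem 4.1.** *Every game has a committed policy that recommends actions and is BIC and first-best for every $p\in\Delta(\Omega)$. Conditional on the state $\omega$, it makes $A^{O(1)}\log(N/p_\omega)$ queries in expectation. Overall, it makes $A^{O(1)}\log N$ queries in expectation and runs in expected time $\mathrm{poly}(d,A,\log N)$.*

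### 4.1 Weighing Sets of States

The first step is to measure many states at once, using a single state as the unit.

**Lemma 4.2** (Weighing). *Let $p_r>0$. The states $\omega$ with $\beta(\omega)\ne\beta(r)$ can be partitioned, independently of $p$, into at most $n$* classes *with the following property. For any class $S$, weights $w\in\mathbb R_+^S$, and $t>0$, one query yields a true statement among*
$$\sum_{\omega\in S}w_\omega p_\omega\ge t\,p_r\qquad\text{and}\qquad\sum_{\omega\in S}w_\omega p_\omega\le t\,p_r .$$

The unit $p_r$ should not be too small, and the sender does not know which states are likely. We take $r$ to be the *realized* state. Since $r\sim p$, we have $\mathbb E[\log(1/p_r)]\le\log d$.

### 4.2 Summarizing a Belief by Prices

Next we show that $n$ numbers determine an optimal messaging policy, however many states there are. Put $\Gamma=n!\,N^n$ and $\eta=1/(2nN\Gamma^2)$. For *prices* $\lambda\in\mathbb R^n_+$ and $x\in\Delta(\mathcal A)$, let
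$$L_\omega(\lambda,x)=u_S(\omega,x)+\lambda\cdot\phi(\omega,x)+\tfrac\eta2\big(1-\|x\|_2^2\big).$$
Let $x_\omega(\lambda)$ be the unique maximizer over $x$, and let $h_\omega(\lambda)$ be the maximum. Neither depends on $p$. Finally, let $D(\lambda)=\sum_\omega p_\omega h_\omega(\lambda)$.

Among the optimal BIC policies for $p$, let $\sigma^*$ minimize $\sum_\omega p_\omega\|\sigma_\omega\|_2^2$. It is unique on the support of $p$, and it is the policy that we implement.

**Lemma 4.3** (Uniform Stability). *For every $p$ there is $\lambda^*\in[0,2\Gamma]^n$ such that, for all $\lambda\in\mathbb R_+^n$,*
$$D(\lambda)-D(\lambda^*)\ge\frac\eta2\sum_\omega p_\omega\|x_\omega(\lambda)-\sigma^*_\omega\|_2^2 .$$

The same $\eta$ works for every belief, including beliefs with irrational or arbitrarily small entries.

### 4.3 Sampling the Recommendation

Split $D$ into its sums over classes. Each sum is convex in $\lambda$, and Lemma 4.2 tests membership in its epigraph with one query. A second unit, found by binary search, handles the states with $\beta(\omega)=\beta(r)$. Minimizing $D$ thus becomes a convex program in at most $3n$ dimensions.

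**Lemma 4.4** (Estimation). *Given a state $r$ with $p_r>0$ and $\epsilon\in(0,1]$, a deterministic procedure finds $x\in\Delta(\mathcal A)$ with $\|x-\sigma^*_r\|_1\le\epsilon$. It uses $A^{O(1)}\log\frac{dN}{\epsilon p_r}$ queries and time $\mathrm{poly}(d,A,\log\frac N{\epsilon p_r})$.*

Sampling from such an estimate could violate BIC. Algorithm 1 instead fixes its random draw first, and refines the estimate until the remaining error cannot affect the outcome.

> **Algorithm 1** First-Best Recommendation
>
> **Require:** Realized state $r$; actions numbered $1,\dots,A$.
>
> Draw $U$ uniformly from $[0,1)$, revealing one bit per round. For $j=1,2,\dots$:
>
> - Compute $x$ by Lemma 4.4 with $\epsilon=2^{-j}$. Let $X_a=\sum_{c\le a}x(c)$, with $X_0=0$.
> - Let $I_j$ be the dyadic interval of length $2^{-j}$ that contains $U$.
> - If $X_1,\dots,X_{A-1}$ are all at distance more than $2^{-j}$ from $I_j$, recommend the action $a$ with $I_j\subseteq[X_{a-1},X_a)$ and halt.

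## 5 Lower Bounds

**Theorem 5.1.** *For all $A\ge3$ and $N>A^6$, there is a game with $A$ actions, $A+2$ states, and utilities in $\{0,\dots,N\}$, together with a finite set of types, such that the following holds. Any policy that is first-best for all these types makes at least $\frac{A-1}{10}(\log_AN-6)$ queries in expectation for one of them.*

**Theorem 5.2.** *There is a game with three actions, five states, and utilities in $\{0,\dots,4\}$ that has, for each integer $M\ge1$, a set of at most $3M$ types with the following property. Any policy that is first-best for all of them makes at least $\frac12\log_3M-2$ expected queries for some type, conditional on some state of probability $\Theta(1/M)$.*

The bound in Theorem 5.2 therefore applies to any hard budget. It also applies to the expected cost of any policy whose queries and stopping rule ignore the state. Moreover, it shows that the term $\log(1/p_\omega)$ in Theorem 4.1 is necessary.

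The difficulty is that we cannot restrict attention to action recommendations. The receiver knows her type, so one message can mean different things to different types, as it does in [HILS23, Theorem 6.5]. Translating such a message into a recommendation may cost additional queries.

We handle this by constraining the message distributions themselves. Our game has two states that must be perfectly separated for some types and perfectly pooled for adjacent types. Adjacent types must then often have different transcripts, and an encoding argument shows that the transcripts are long.

## 6 Conclusion and Future Work

For a sender who can commit to randomized, state-informed queries, a simulator fully replaces knowledge of the receiver's belief. The expected cost is governed by the number of actions and the precision of the utilities.

Three questions remain open. The first is the exponent of $A$. The second is whether Theorem 4.1 holds when a state can have several best actions. The third is what survives with a noisy simulator, since our stopping rule relies on error bounds that hold with certainty.

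## A Appendix for Section 3: Why Does Commitment Help?

In the lower bounds, $f_\omega$ denotes the distribution of the message in state $\omega$ for a given type. We identify it with its density under a common dominating measure.

We also use the source coding bound. For a fixed state and seed, the possible transcripts form a prefix-free code over $\mathcal A$. So for a random type, the base-$A$ entropy of the transcript is at most the expected number of queries.

### A.1 Proof of Proposition 3.2

With two actions, a policy is BIC exactly when obeying is at least as good for the receiver as each constant action. The sender's problem is thus a fractional knapsack. She chooses how often to deviate from recommending $\beta(\omega)$ in each state, subject to a cap on the receiver's expected loss.

List the states $\omega_1,\dots,\omega_J$ in which deviating strictly benefits the sender, in decreasing order of her gain per unit of the receiver's loss. This order does not depend on $p$. For $t\in[0,J]$, let $\sigma^t$ deviate in $\omega_j$ with probability $t-j+1$, clipped to $[0,1]$, and nowhere else. Then $\sigma^t$ is BIC exactly on an interval $[0,t^*]$, and $\sigma^{t^*}$ is optimal.

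In an unlisted state, recommend $\beta(\omega)$. In state $\omega_j$, draw $t$ uniformly from $(j-1,j)$, simulate both messages of $\sigma^t$, and deviate if both are obeyed. Both BIC slacks strictly decrease on this interval because $p_{\omega_j}>0$, so ties have probability zero. The sender therefore deviates with probability $\Pr[t\le t^*]$, which implements $\sigma^{t^*}$. □

### A.2 Proof of Proposition 3.3

Let $\alpha(m)$ be the probability that the receiver takes action 1 after message $m$. Where $\alpha>0$, we have $p_0f_0\le p_1f_1$. The sender's utility is thus
$$\int\alpha\,(p_0f_0+p_1f_1)\le2p_1\int\alpha f_1\le2p_1=V(p).$$
Equality forces $p_0f_0=p_1f_1$ almost everywhere on $\{f_1>0\}$. So the pair $(f_0,f_1)$ determines the type. This pair is in turn determined by the two transcripts in states 0 and 1.

For a uniformly random type, the source coding bound gives $\log_2T\le\mathbb E[Q_0]+\mathbb E[Q_1]$, where $Q_\omega$ is the number of queries in state $\omega$. The claim follows because each state has probability at least $\frac14$ under every type. □

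## B Appendix for Section 4: A First-Best Querying Policy

### B.1 Proof of Lemma 4.2

For a state $\omega$ with $a=\beta(\omega)\ne\beta(r)$, define
$$s_\omega=\max_{c\ne a}\frac{u_R(r,c)-u_R(r,a)}{u_R(\omega,a)-u_R(\omega,c)} .$$
The denominators are positive, and $c=\beta(r)$ shows that $s_\omega>0$. Fix a maximizing $c$, and put $\omega$ in the class labeled $(a,c)$. Then $u_R(r,c)>u_R(r,a)$, and the vector $z_\omega=s_\omega u_R(\omega,\cdot)+u_R(r,\cdot)$ is maximized at both $a$ and $c$.

Let $S$ be the class $(a,c)$, and let $W=\sum_{\omega\in S}w_\omega p_\omega$. Query $\ell_\omega=w_\omega s_\omega$ on $S$, $\ell_r=t$, and zero elsewhere. The score vector is
$$Z=\sum_{\omega\in S}w_\omega p_\omega z_\omega+(tp_r-W)\,u_R(r,\cdot).$$
If $W<tp_r$, then $Z(c)>Z(a)$, so the answer is not $a$. If $W>tp_r$, put $\theta=tp_r/W<1$ and write
$$Z=\theta\sum_{\omega\in S}w_\omega p_\omega z_\omega+(1-\theta)\sum_{\omega\in S}w_\omega p_\omega s_\omega u_R(\omega,\cdot).$$
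Action $a$ maximizes the first sum and uniquely maximizes the second, so the answer is $a$. Hence the answer $a$ certifies $W\ge tp_r$, and any other answer certifies $W\le tp_r$. □

### B.2 Proof of Lemma 4.3

We use a standard fact. Suppose that a system $Cz\le b$ in $n$ unknowns is solvable, that $C$ is integral, and that all entries of $C$ and $b$ lie in $[-N,N]$. Then the system has a solution with $\|z\|_\infty\le\Gamma$. If $b$ is integral, this solution also has a common denominator of at most $\Gamma$. To see this, note that a minimal face of the polyhedron is the solution set of some linearly independent rows taken with equality. Choose a maximal nonsingular square submatrix of these rows, set the other variables to zero, and apply Cramer's rule.

Below, $\omega$ ranges over the support of $p$. Let $J_0=\{j:\Phi_j(\sigma^*)>0\}$.

**Prices for the linear program.** By duality, there is $\lambda^0\ge0$, vanishing on $J_0$, such that every action in the support of $\sigma^*_\omega$ maximizes
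$$u_S(\omega,a)+\lambda^0\cdot\phi(\omega,a).\tag{1}$$
These conditions form an integral system of the kind above. So we may take $\lambda^0\in[0,\Gamma]^n$ with a common denominator of at most $\Gamma$.

Let $\mathcal B_\omega$ be the set of maximizers of (1), and let $J_1=\{j:\lambda_j^0>0\}$. Every action outside $\mathcal B_\omega$ falls short of the maximum by at least $1/\Gamma$, and $\lambda^0_j\ge1/\Gamma$ on $J_1$. By complementary slackness, the optimal BIC policies are exactly those with $\sigma_\omega\in\Delta(\mathcal B_\omega)$, $\Phi(\sigma)\ge0$, and $\Phi_j(\sigma)=0$ on $J_1$.

**Prices for the choice among optima.** The policy $\sigma^*$ minimizes $\frac12\sum_\omega p_\omega\|\sigma_\omega\|_2^2$ over this polytope. The KKT conditions give $\mu\in\mathbb R^n$, nonnegative outside $J_1$ and zero on $J_0$, such that every action in the support of $\sigma^*_\omega$ maximizes
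$$\mu\cdot\phi(\omega,a)-\sigma^*_\omega(a)\tag{2}$$
over $\mathcal B_\omega$. The factor $p_\omega$ has cancelled, which is the source of uniformity. These conditions on $\mu$ have integer coefficients in $[-N,N]$ and right-hand sides in $[-1,1]$. So we may take $\|\mu\|_\infty\le\Gamma$.

**Combining the two.** Let $\lambda^*=\lambda^0+\eta\mu$. Since $\eta\Gamma\le1/\Gamma$, we have $\lambda^*\in[0,2\Gamma]^n$. Since $\lambda^*$ vanishes on $J_0$, we have $\lambda^*\cdot\Phi(\sigma^*)=0$.

Coordinate $a$ of the gradient of $L_\omega(\lambda^*,\cdot)$ at $\sigma^*_\omega$ equals (1) plus $\eta$ times (2). The second term varies across actions by at most $\eta(nN\Gamma+1)\le1/\Gamma$. Thus every action in the support of $\sigma^*_\omega$ maximizes the gradient over all of $\mathcal A$. By concavity, $x_\omega(\lambda^*)=\sigma^*_\omega$.

For any $\lambda\ge0$, strong concavity gives
$$h_\omega(\lambda)\ge L_\omega(\lambda,\sigma^*_\omega)+\tfrac\eta2\|x_\omega(\lambda)-\sigma^*_\omega\|_2^2 .$$
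Multiply by $p_\omega$ and sum. The lemma follows because
$$\sum_\omega p_\omega L_\omega(\lambda,\sigma^*_\omega)=D(\lambda^*)+(\lambda-\lambda^*)\cdot\Phi(\sigma^*)\ge D(\lambda^*).\qquad\square$$

### B.3 Optimization from Membership Tests

A *membership test* for a convex body $K\subseteq\mathbb R^m$ correctly asserts either that a given point lies in $K$ or that it does not lie in the interior of $K$. This is a weak membership oracle in the sense of [GLS88].

We use the following result [GLS88, Sections 4.3–4.4 and Theorem 4.6.1]. Given such an oracle, a ball inside $K$, and a ball containing $K$, a deterministic oracle-polynomial algorithm finds an ellipsoid containing $K$ whose contraction about its center by the factor $(m+1)\sqrt m$ lies in $K$. Approximating a matrix square root then gives a rational affine map $\Psi$ with
$$\Psi(\mathbb B)\subseteq K\subseteq\Psi(R\,\mathbb B),$$
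where $\mathbb B$ is the unit ball and $R=4m^2$. We call $\Psi$ a *rounding* of $K$. The next lemma makes the number of tests linear in the number of bits of accuracy.

**Lemma B.1.** *Let $[\frac12,1]^m\subseteq K\subseteq[0,1]^m$, let $c\neq0$ be rational, and let $0<\xi\le\frac12$. With $m^{O(1)}\log(1/\xi)$ membership tests and polynomial time, one can find $z\in K$ with $c\cdot z\le\min_{y\in K}c\cdot y+\xi\|c\|_1$.*

*Proof.* Start from $K_0=K$. Given a rounding $\Psi_j$ of $K_j$, let $z_j=\Psi_j(0)$ and $K_{j+1}=K_j\cap\{z:c\cdot z\le c\cdot z_j\}$.

The body $\Psi_j^{-1}(K_{j+1})$ lies in $R\,\mathbb B$ and contains half of $\mathbb B$. It therefore contains a ball of radius $1/(2m)$ about one of the points $\pm e_i/2$, where $i$ is a coordinate of largest magnitude in the normal of the cut. Round this body and compose with $\Psi_j$ to obtain $\Psi_{j+1}$. The two balls have descriptions of length $O(m)$. So each phase, like the initial rounding, uses $m^{O(1)}$ tests and adds $m^{O(1)}$ bits to the description of the map.

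Let $\gamma_j=c\cdot z_j-\min_{y\in K}c\cdot y$, and let $w_j$ be the maximum of $c\cdot(z-z_j)$ over $\Psi_j(\mathbb B)$. Each $K_j$ contains the minimizers, so $\gamma_j\le Rw_j$. For $j\ge1$, the inclusion $\Psi_j(\mathbb B)\subseteq K_j$ gives $\gamma_j+w_j\le\gamma_{j-1}$. Hence $\gamma_j\le\gamma_{j-1}/(1+1/R)$. Since $\gamma_0\le\|c\|_1$, it suffices to run $O(R\log(1/\xi))$ phases. □

### B.4 Proof of Lemma 4.4

All comparisons below use Lemma 4.2. It also applies to subsets of a class, by setting weights to zero.

**Step 1: A negligible remainder.** Let $\delta=\epsilon/(2nN)$ and $b=\beta(r)$. Compare $p(S)$ with $\delta p_r$ for each class $S$ of $r$. If all answers are "$\le$", return the point mass on $b$.

To verify this case, sum the BIC constraints indexed by $(a,b)$ over $a\ne b$:
$$0\le\sum_\omega p_\omega\big(u_R(\omega,\sigma^*_\omega)-u_R(\omega,b)\big)\le-p_r\big(1-\sigma^*_r(b)\big)+Nn\delta p_r .$$
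Here states with best action $b$ contribute at most zero, and any other action loses at least 1 in state $r$. So the $\ell_1$ error is $2(1-\sigma_r^*(b))\le\epsilon$.

**Step 2: A second unit.** Otherwise, some class satisfies $p(S)\ge tp_r$ with $t=\delta$. Split $S$ into halves of nearly equal cardinality, and compare the mass of the first half with $tp_r/2$. Either answer identifies a half of mass at least $tp_r/2$. After at most $\lceil\log_2d\rceil$ such steps, we reach a state $r'$ with $\beta(r')\ne b$ and $p_{r'}\ge\delta p_r/(2d)$.

The classes of $r'$ cover all states with best action $b$. We thus obtain a partition $S_1,\dots,S_k$ of $\Omega$, with $k\le2n$, in which $S_i$ can be weighed against a unit $r_i\in\{r,r'\}$. We use $r'$ only for states with best action $b$.

**Step 3: Scales.** Try $B=1,2,4,\dots$ until $p(S_i)\le Bp_{r_i}$ is certified for every $i$. This happens at the latest when $B>1/\min\{p_r,p_{r'}\}$, so $B\le4d/(\delta p_r)$. Put
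$$\bar h=N+2nN\Gamma+1,\qquad\xi=\frac{\eta\epsilon^2}{24\,nAB^2\bar h}.$$
Let $c_i=p_{r_i}/p_r$. Since $r'$ lies in a part with unit $r$, we have $c_i\le B$. By bisection on $p_{r'}/p_r$, find $\hat c\in[0,B]^k$ with $\|\hat c-c\|_\infty\le\xi$, and with $\hat c_i=1$ whenever $r_i=r$.

**Step 4: Prices.** Each $h_\omega$ is convex, being a maximum of affine functions. On $[0,2\Gamma]^n$ it is at most $\bar h$. It is also nonnegative, as the point mass on $\beta(\omega)$ shows. Hence
$$F_i(\lambda)=\sum_{\omega\in S_i}h_\omega(\lambda)\,p_\omega/p_{r_i}$$
is convex with values in $[0,B\bar h]$, and $D(\lambda)/p_r=c\cdot F(\lambda)$. Consider the convex body
$$K=\big\{(\lambda,t):\lambda\in[0,2\Gamma]^n,\ F_i(\lambda)\le t_i\le2B\bar h\text{ for all }i\big\}.$$
A membership test costs at most $k$ queries. Reject points outside $[0,2\Gamma]^n\times(0,2B\bar h]^k$. Otherwise, compare each $F_i(\lambda)$ with $t_i$, using the weights $h_\omega(\lambda)$. If all answers are "$\le$", the point is in $K$. If not, it is not in the interior.

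Divide $\lambda$ by $2\Gamma$ and $t$ by $2B\bar h$. The body then satisfies the hypothesis of Lemma B.1, with $m\le3n$. We obtain $(\lambda,t)\in K$ that minimizes $\hat c\cdot t$ to within $2kB^2\bar h\xi$. Replacing $\hat c$ by $c$ changes the objective by at most $2kB\bar h\xi$ anywhere on $K$. Since $(\lambda^*,F(\lambda^*))\in K$,
$$\frac{D(\lambda)}{p_r}\le c\cdot t\le\frac{D(\lambda^*)}{p_r}+12nB^2\bar h\xi=\frac{D(\lambda^*)}{p_r}+\frac{\eta\epsilon^2}{2A}.$$
Return $x=x_r(\lambda)$. Lemma 4.3 gives $\|x-\sigma_r^*\|_2^2\le\epsilon^2/A$, and so $\|x-\sigma^*_r\|_1\le\epsilon$.

**Cost.** We have $\log\Gamma=O(A^2\log(AN))$. So $\log B$ and $\log(1/\xi)$ are at most $A^{O(1)}\log\frac{dN}{\epsilon p_r}$, which gives the query bound. Computing $x_\omega(\lambda)$ and $h_\omega(\lambda)$ amounts to projecting a rational vector onto the simplex, so all arithmetic takes polynomial time. □

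### B.5 Proof of Theorem 4.1

First merge states that have the same utility vectors for both players. A query in the merged game is a query in the original game that is constant on each group of merged states. The value $V(p)$ is unchanged, since averaging a policy over each group preserves both $\Phi$ and the sender's utility. Merging can only increase the probability of the realized state. We may therefore assume $d\le(N+1)^{2A}$, and run Algorithm 1.

**Correctness.** Let $X^*_a=\sum_{c\le a}\sigma^*_r(c)$. In round $j$ we have $|X_a-X_a^*|\le2^{-j}$. So if the algorithm halts, then $X_a$ and $X^*_a$ lie on the same side of $U$ for $1\le a<A$. The output is thus the action $a$ with $X^*_{a-1}\le U<X^*_a$.

If round $j$ does not halt, then $U$ is within $3\cdot2^{-j}$ of one of $X_1^*,\dots,X^*_{A-1}$. This event has probability at most $6A\cdot2^{-j}$. The algorithm therefore halts almost surely, and its output has distribution exactly $\sigma^*_r$. A receiver of type $p$ faces the messaging policy $\sigma^*$, which is BIC and earns $V(p)$.

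**Query and runtime analysis.** Given $r$, the expected number of queries is at most
$$\sum_{j\ge1}\min\{1,\,12A\cdot2^{-j}\}\cdot A^{O(1)}\Big(j+\log\frac{dN}{p_r}\Big)\le A^{O(1)}\log\frac N{p_r}.$$
Averaging over $r\sim p$, and using $\sum_rp_r\log(1/p_r)\le\log d\le2A\log(N+1)$, gives $A^{O(1)}\log N$. The same sum, with polynomial cost per round, bounds the running time. Its average over $r$ is polynomial because $x\log^C(1/x)$ is bounded on $(0,1]$ for each constant $C$. □

## C Appendix for Section 5: Lower Bounds

### C.1 The Construction

Let $k=A-1\ge2$. The actions are $0,\dots,k$, and the states are $0,\dots,k,\mathsf g,\mathsf b$. Utilities not listed below are zero. Every state has a unique best action for the receiver.

| State | Receiver's utility | Sender's utility |
|---|---|---|
| $0$ | 1 for action 0 | 2 for every action except 0 |
| $i\in\{1,\dots,k\}$ | 1 for action $i$ | 0 |
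| $\mathsf g$ | 1 for action 0 | 1 for action 0 |
| $\mathsf b$ | 1 for action 0, 2 for action 2 | 3 for action 0, 4 for action 1 |

Fix an integer $M\ge1$ and let $W=k(M+1)$. A vector $y$ of $k$ positive integers defines the belief proportional to the following weights: $y_0:=W$ on state 0, $y_i$ on state $i$, and 1 on each of $\mathsf g$ and $\mathsf b$.

The *slack* types are the $M^{k-1}$ vectors with $y_1,\dots,y_{k-1}\in\{2,\dots,M+1\}$ and $\sum_{i=1}^ky_i=W+1$. They satisfy $y_k\ge2$. The *tight* types are the vectors $y-e_i$, for $y$ slack and $1\le i\le k$.

**Lemma C.1.** *A policy that is first-best for a slack type has mutually singular $f_{\mathsf g}$ and $f_{\mathsf b}$ for that type. A policy that is first-best for a tight type has $f_{\mathsf g}=f_{\mathsf b}$ for that type.*

*Proof.* **Slack types.** Consider the following recommendations.

- Recommend 0 in state $\mathsf g$.
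- Recommend 1 in states 1 and $\mathsf b$, and on weight $y_1-1$ of state 0.
- For $i\ge2$, recommend $i$ in state $i$ and on weight $y_i$ of state 0.

This uses the whole weight $W$ of state 0. After recommendation 1, actions 0 and 1 both score $y_1$, and action 2 scores $2\le y_1$. The other recommendations are clearly obeyed. So the policy is BIC, and it gives the sender her maximum utility in every state.

Any first-best policy must do the same. It must therefore induce action 0 almost surely in $\mathsf g$, and action 1 almost surely in $\mathsf b$. Hence $f_{\mathsf g}$ and $f_{\mathsf b}$ are mutually singular.

**Tight types.** Now $\sum_{i=1}^k y_i=W$. Recommend each $i\ge1$ in state $i$ and on weight $y_i$ of state 0, and recommend 0 in $\mathsf g$ and $\mathsf b$. This is BIC and has unnormalized value $2W+4$.

A best-responding receiver does at least as well as by always playing 0. So the sender's value is at most the weighted expectation of
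$$u_S(\omega,a)+\tfrac32\big(u_R(\omega,a)-u_R(\omega,0)\big).$$
The maximum of this expression is:

- $\frac12$ in state 0, attained exactly at $a\ne0$;
- $\frac32$ in state $i\ge1$, attained only at $a=i$;
- 1 in state $\mathsf g$, attained only at $a=0$;
- 3 in state $\mathsf b$, attained only at $a=0$ (actions 1 and 2 give $\frac52$ and $\frac32$).

The weighted sum of these maxima is $2W+4$. A first-best policy must therefore induce action 0 almost surely in $\mathsf g$ and $\mathsf b$, and almost never in the other states.

On messages after which action 0 is played with positive probability, the other states thus have zero density almost everywhere. Action 0 must be at least as good as action 2 there, which means $f_{\mathsf g}+f_{\mathsf b}\ge2f_{\mathsf b}$. These messages carry all the mass of both distributions, so $f_{\mathsf g}=f_{\mathsf b}$. □

### C.2 The Encoding Argument

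**Lemma C.2.** *Suppose that a policy is first-best for all slack and tight types. Draw a slack type $y$ and a state $\omega\in\{\mathsf g,\mathsf b\}$ independently and uniformly. Then the number $Q$ of queries satisfies $\mathbb E[Q]\ge\frac k4(\log_AM-4)$.*

*Proof.* **Many coordinates affect the transcript.** Given $y$, $\omega$, and the seed, let $I$ be the set of $i\in\{1,\dots,k\}$ for which $y$ and $y-e_i$ have different transcripts. By Lemma C.1 and the triangle inequality for total variation distance,
$$d_{TV}(f^{y}_{\mathsf g},f^{y-e_i}_{\mathsf g})+d_{TV}(f^{y}_{\mathsf b},f^{y-e_i}_{\mathsf b})\ge1 .$$
For a common state and seed, equal transcripts give equal messages. So $\Pr[i\in I]\ge\frac12$ for each $i$, and $\mathbb E|I|\ge k/2$.

**Each such coordinate is determined by another.** Fix $\omega$ and a seed for which the policy halts on all our types, as almost every seed does. In any query, the unnormalized score of action $a$ is a nondecreasing function $s_a(y_a)$ of $y_a$ alone, where $y_0=W$ is constant. The answer $a$ is equivalent to a list of weak or strict inequalities $s_a(y_a)\ge s_j(y_j)$, one for each $j\ne a$. A transcript is thus equivalent to a finite list of such inequalities.

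Let $i\in I$. Then $y-e_i$ violates an inequality from the transcript of $y$, and that inequality must have $y_i$ on its left side. Let $j(i)\in\{0,\dots,k\}\setminus\{i\}$ be the index on the right side of the first violated inequality. We call $j(i)$ the *pointer* of $i$.

Define $\theta_{ij}(t)$ as the least positive integer value of $y_i$ that satisfies all the transcript's inequalities with $i$ on the left and $j$ on the right, when $y_j=t$. Set it to $\infty$ if there is none. This function is nondecreasing and is determined by the transcript. By the choice of pointer,
$$y_i=\theta_{i,j(i)}\big(y_{j(i)}\big).$$

**Counting types.** Fix the transcript, the set $I$, and the pointers. The cycles of the pointer map are disjoint and have length at least two. Delete one pointer from each cycle, leaving at least $|I|/2$ pointers. Call a coordinate in $\{1,\dots,k\}$ *free* if it now has no pointer. There are at most $k-|I|/2$ free coordinates. Every other coordinate is constant or a nondecreasing function of a free one.

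The sum of the coordinates is therefore strictly increasing in each free coordinate. Since this sum is $W+1$, any one free coordinate is determined by the others. Omit one, if any exists, choosing coordinate $k$ if it is free. Each remaining free coordinate takes at most $M$ values. So at most $M^{k-1-|I|/2}$ slack types are consistent with the fixed data. This also holds when no coordinate is free, because $k-1-|I|/2\ge0$.

There are at most $A^k$ choices for $I$ and its pointers. Taking base-$A$ entropies over $y$, and using the source coding bound,
$$(k-1)\log_AM\le\mathbb E_y[Q]+k+\Big(k-1-\tfrac12\mathbb E_y|I|\Big)\log_AM .$$
Averaging over $\omega$ and the seed, and using $\mathbb E|I|\ge k/2$, gives $\mathbb E[Q]\ge\frac k4\log_AM-k$. □

### C.3 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $M=\lfloor N/(2k)\rfloor-1$. Since $N>A^6\ge8k$, we have $M\ge N/(4k)\ge N/A^2$.

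Multiply both players' utilities in states $0,\dots,k$ by $W$, and divide the weights of these states by $W$. The utilities are now integers of size at most $2W\le N$. Every product of a weight and a utility is unchanged. So oracle answers, best responses, and first-best policies are unchanged, and Lemma C.2 still applies.

The total weight is now at most 5, so each of $\mathsf g$ and $\mathsf b$ has probability at least $\frac15$. For some slack type, the expected number of queries is therefore at least
$$\frac25\cdot\frac k4(\log_AM-4)\ge\frac{A-1}{10}(\log_AN-6).\qquad\square$$

*Proof of Theorem 5.2.* Use the unscaled game with $k=2$. It does not depend on $M$, and it has at most $3M$ slack and tight types. By Lemma C.2, some slack type and some state in $\{\mathsf g,\mathsf b\}$ require at least $\frac12\log_3M-2$ expected queries. That state has probability $1/(2W+3)=1/(4M+7)$. □
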